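# Unit-Rate Multiple Key-cast over Networks with Cycles is Undecidable

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the *multiple key-cast* problem, a single source delivers one random key to each of several terminal sets over a noiseless directed network with unit-capacity edges. In the non-secure setting studied here, the keys need only be pairwise independent. For acyclic networks, Langberg and Effros characterized the instances of capacity at least 1 by a path condition that can be checked in polynomial time. They left networks with cycles open.

We show that no computable characterization exists in that case. With cycles and three terminal sets, of unbounded size, it is undecidable whether the capacity is at least 1. With two terminal sets the question is NP-hard. Both results hold for arbitrary, possibly nonlinear, zero-error codes, and the obstruction in both is the order in which information becomes available. We also show that the path condition remains necessary for unit rate, always guarantees rate 2/3, and remains sufficient when none of the edges in its cut sets lies on a cycle.

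## I. Introduction

A protocol that disseminates random keys has more freedom than one that delivers messages, since a key may be any function of the source's randomness. This task, called *key-cast*, was introduced for noiseless networks in [1]. The *multiple key-cast* problem of [2] has one source and several terminal sets. The members of each set must agree on a key, and different sets must hold pairwise independent keys. Later work treats coalitions of eavesdropping nodes and nodes that inject errors [3], [4].

The first main theorem of [2] settles the non-secure problem at unit rate in acyclic networks. An edge that separates a terminal from the source has room for that terminal's key and for nothing else. Unit rate is therefore impossible if the edges committed to one key cut off a terminal that wants another. The theorem states that this is the only obstruction. Its proof colors the edges in topological order, and [2] closes by raising the extension to networks with cycles.

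There were good reasons to expect such an extension. Cycles do not change the max-flow formula for multicast [5], [7]. The path-based results for two sessions that inspired [2] also cover networks with cycles [8].

This paper shows that the extension does not exist. For three keys, the unit-rate question passes from polynomial time to undecidable when cycles are allowed. For two keys, where pairwise independence is ordinary independence, it becomes NP-hard.

Other network coding problems are known to be undecidable, by the work of Li [9] and of Kühne and Yashfe [10]. Yashfe [11] proves a related result for limits of entropy functions. These proofs encode a word problem in dependence and independence constraints on finitely many random variables. That approach is not available here, as the acyclic problem is easy. Indeed, in every network we construct, the edges can be assigned linear functions of two source variables so that each node's output is determined by its input and each terminal has its key. What is undecidable is whether some code can be carried out *in time*. That cycles impose constraints of their own is known, e.g., [12]. We show that in key-cast these constraints can encode the word problem of a group.

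We use several existing tools. These are causally conditioned entropy [13], the conditionally independent copies of Zhang and Yeung [14], and the fact that interactive communication does not increase conditional mutual information [15], [16]. The use of Kharlampovich's group [17] to obtain approximate linear representations follows [10].

Section II gives the model and Section III states the results. Section IV develops a calculus of causal dependence. Sections V and VI apply it to three keys and to two keys. The remaining proofs appear in the Appendix.

## II. Model

We use the non-secure model of [2], with the topological order replaced by a schedule. We write $[\ell]=\{1,\dots,\ell\}$.

**• Instance:** An instance $\mathcal I=(G,s,\{D_i\}_{i=1}^\ell)$ consists of a directed graph $G$, a source $s$, and $\ell\ge2$ disjoint nonempty terminal sets. Edges have unit capacity, and both parallel edges and cycles are allowed. The source has no incoming edges and terminals have no outgoing edges. Only the source holds randomness.

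**• Key codes:** A code of blocklength $n$ is a finite sequence of transmissions at times $\tau=1,2,\dots$. At each time, one predetermined edge carries one bit. That bit is a function of the bits received earlier by the tail of the edge, or of the source's randomness if the tail is $s$. Each edge is used at most $n$ times.

**Definition II.1 (Feasibility and capacity).** A code has rate $R$ if there are pairwise independent keys $K_1,\dots,K_\ell$, each uniform with entropy $Rn$, such that every terminal in $D_i$ can compute $K_i$ from the bits it receives. The capacity $\mathbf R(\mathcal I)$ is the supremum of these rates.

For acyclic networks this is the capacity of [2]. The synchronous model, in which every edge carries one bit per time unit with unit delay, has the same capacity. A synchronous code can be serialized. Conversely, many independent copies of a code can be pipelined, with copy $k$ making its $\tau$-th transmission in period $k+\tau$ and each period lasting $n$ time units.

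The edges whose removal separates a terminal $d$ from $s$ appear in the same order on all paths from $s$ to $d$. The cut sets of [2] thus make sense in any directed graph.

**Definition II.2 (The path condition).** Let $e_d$ be the first edge that separates $d$ from $s$, if there is one. Let $C_j$ be the set of edges $e_d$ with $d\in D_j$. An instance satisfies the *path condition* if, for all $i\ne j$, each terminal in $D_i$ is reachable from $s$ without using $C_j$.

By [2], an acyclic instance has $\mathbf R(\mathcal I)\ge1$ if and only if it satisfies the path condition.

## III. Results

**Theorem III.1 (Three keys).** *For every fixed $\ell\ge3$, no algorithm decides whether a given instance with $\ell$ terminal sets, cycles allowed, has $\mathbf R(\mathcal I)\ge1$.*

**Theorem III.2 (Two keys).** *For $\ell=2$, with cycles allowed, deciding whether $\mathbf R(\mathcal I)\ge1$ is NP-hard.*

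In both proofs the converse applies to all codes, while achievability uses binary linear codes. Both theorems therefore also hold for the linear capacity. The next theorem describes what remains of the acyclic characterization.

**Theorem III.3 (The path condition with cycles).**

1. *If $\mathbf R(\mathcal I)\ge1$, then the path condition holds.*
2. *If the path condition holds, then $\mathbf R(\mathcal I)\ge2/3$.*
3. *If the path condition holds and no edge of $\bigcup_jC_j$ lies on a directed cycle, then $\mathbf R(\mathcal I)\ge1$.*
4. *Some instance with two keys and four terminals satisfies the path condition and has $\mathbf R(\mathcal I)\le4/5$.*

Theorem III.3 is proved in Appendix B.

### A. Rough outline of the proof of Theorem III.1

At rates close to 1, an edge in $C_j$ carries little besides $K_j$, but the code may choose the order in which it reveals $K_j$. Consider linear codes with keys $a$, $b$ and $a+b$. A node that holds $b+Xa$ can output the bit $\varphi b$ once it has received the bit $\varphi Xa$. Along a chain of such nodes the matrices multiply. If a bit is needed for its own computation, the network deadlocks.

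We build a network in which the products that occur are those containing a relation from a given finite list. If some matrices nearly satisfy the relations, then these products nearly vanish. The main cycle is broken, and rates close to 1 are achievable. If the relations imply $1=0$, then the network deadlocks. A group with unsolvable word problem makes these two cases impossible to tell apart.

For nonlinear codes there are no matrices to multiply. We replace them by rules for causal dependence between random processes.

## IV. Causal dependence

### A. Building blocks

**• Cells:** A *cell* $c$ is an edge $(c^{\rm in},c^{\rm out})$ that is the only edge entering $c^{\rm out}$. It has a list of cells as *inputs*. For each input $c'$ there is an edge $(c'^{\,\rm out},c^{\rm in})$, and no other edge enters $c^{\rm in}$. A *hub* is a cell fed instead by a single edge from $s$. A cell has *color* $i$ if a new terminal of $D_i$ is attached to $c^{\rm out}$. Cells may also be uncolored.

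**• Routes:** A *step* $(j|T)$ consists of a color $j$ and a hub $T$. A *route* is a sequence $u=(j_1|T_1)\cdots(j_k|T_k)$ with $j_l\ne j_{l-1}$, where $j_0=1$.

Suppose that $j_k=1$ and that $c$ is a cell of color 1. We implement $u$ by a chain of new cells $c_0,\dots,c_{k-1}$. Cell $c_{l-1}$ has color $j_{l-1}$ and inputs $T_l$ and $c_l$, where $c_k=c$. We denote $c_0$ by $u[c]$. We only consider routes whose steps each occur in some chain of the network. For $u=(2|T)(1|T')$, the *reverse* route is $\bar u=(2|T')(1|T)$.

**• Gates:** Let $S_2$ be a hub of color 2. The *gate* of two cells $A,B$ of color 1 consists of three cells:

- an uncolored cell $y$ with inputs $A$ and $S_2$;
- a cell $z$ of color 2 with inputs $B$ and $y$;
- an output cell of color 1 with inputs $y$ and $z$.

We identify a gate with its output. A gate with more inputs is a binary tree of such gates, and a gate with one input is that input. We will see that a gate has to wait for all of its inputs.

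### B. Processes

A *process* is a sequence $Z=(Z_\tau)$ of finitely valued random variables indexed by the times of a code. We write $Z^\tau=(Z_1,\dots,Z_\tau)$, and $Z^-$ for the delayed process $Z^-_\tau=Z_{\tau-1}$. Tuples of processes are formed time by time. A cell is identified with the process of its bits, which is constant at times when the cell is idle. For a random variable $Y$, put
$$H(Z\|A\mid Y)=\sum_\tau H(Z_\tau\mid Z^{\tau-1},A^\tau,Y).$$
Note that $H(Z\mid A,Y)\le H(Z\|A\mid Y)$ and that $H(Z\|Z^-\mid Y)=H(Z\mid Y)$.

**Lemma IV.1.** *The following inequalities hold, also when all terms are conditioned on a further variable.*

1. $H(Z\|B)\le H(Z\|A)+H(A\|B)$.
2. $H((Z,Z')\|(A,A'))\le H(Z\|A)+H(Z'\|A')$.
3. $H(Z\|A\mid Y)\le H(Z\|A)\le H(Z\|A\mid Y)+I(Y;Z,A)$.
4. *If $A$ is a function of $U$ and $B$ is a function of $V$, then*
$$H(Z\|(A,B))\le H(Z\|A\mid V)+H(Z\|B\mid U)+I(U;V).$$

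The proof is given in Appendix A.

For the rest of this section, fix a network built from cells and a sequence of codes whose rates tend to 1. A quantity is *negligible* if its ratio to the blocklength $n$ tends to 0 along the sequence.

We will enlarge the probability space finitely many times. In doing so we maintain an auxiliary variable $\omega$, initially constant, such that
$$I(\omega;\text{all keys and transmitted bits})\ \text{ is negligible.}\tag{1}$$

We use the following terms.

- A variable $A$ has *color* $j$ if $H(A\mid K_j,\omega)$ is negligible. A cell of color $j$ has this property, since it determines $K_j$ and carries at most $n$ bits.
- We write $Z\prec_YA$ if $H(Z\|A\mid Y,\omega)$ is negligible, and $Z\prec A$ when $Y$ is constant.
- For $u=(j_1|T_1)\cdots(j_k|T_k)$ and $Z$ of color 1, we write $Z\xrightarrow{u}A$ if there are processes $Z^{(l)}$ of color $j_l$ with
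$$Z\prec_{T_1}Z^{(1)}\prec_{T_2}\cdots\prec_{T_k}Z^{(k)}\prec A.$$
For the empty route this means $Z\prec A$.

By Lemma IV.1, the relation $\prec_Y$ is transitive, is implied by $\prec$, and is preserved under forming tuples. Hence routes can be concatenated. Also, $Z\xrightarrow{u}A$ and $Z'\xrightarrow{u}A'$ imply $(Z,Z')\xrightarrow{u}(A,A')$. Each bit of a cell other than a hub is a function of earlier bits of its inputs, so $u[c]\xrightarrow{u}c$.

**Lemma IV.2.**

1. *(Cancellation.) Let $Z$ and $A$ have color $j$, with $Z\prec_YA$. Suppose that $Y$ has a color other than $j$, or that some cell of a color other than $j$ has exactly two inputs, $Y$ and a cell of color $j$. Then $I(Y;K_j\mid\omega)$ is negligible and $Z\prec A$.*
2. *(Reversal.) If $u=(2|T)(1|T')$ and $Z\xrightarrow{u\bar u}A$,  then $Z\prec A$.*
3. *(Mixing.) Let $A,S$ have color $j$ and let $B,S'$ have color $k\ne j$. If $Z\prec_{S'}A$ and $Z\prec_SB$, then $Z\prec(A,B)$.*
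4. *(Gates.) If $Z$ is a gate with at least two inputs, then $Z\prec A^-\prec A$ for every input $A$.*
5. *(Deadlock.) No colored cell $Z$ satisfies $Z\prec Z^-$.*

*Proof:* 1) In the first case, $I(Y;K_j\mid\omega)$ is negligible by pairwise independence and (1). In the second case, some key $K_i$ with $i\neq j$ is a function of $Y$ and a cell of color $j$. Thus
$$Rn=H(K_i\mid K_j)\le H(Y\mid K_j)+(1-R)n.$$
As $H(Y)\le n$, we get $I(Y;K_j)\le2(1-R)n$, and (1) applies again. In both cases $I(Y;Z,A\mid\omega)$ is negligible, and Lemma IV.1(3) gives $Z\prec A$. The second case covers the hub of every step $(j|Y)$.

2) We have
$$Z\prec_TZ^{(1)}\prec_{T'}Z^{(2)}\prec_{T'}Z^{(3)}\prec_TZ^{(4)}\prec A,$$
where $Z^{(1)},Z^{(3)}$ have color 2 and $Z,Z^{(4)}$ have color 1. Cancelling $T'$ gives $Z^{(1)}\prec Z^{(3)}$. Hence $Z\prec_TZ^{(4)}$, and we cancel $T$.

3) Apply Lemma IV.1(4) with $U=(A,S)$ and $V=(B,S')$.

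4) It suffices to treat two inputs $A,B$. Given all of $z$ and $S_2$, each output bit is a function of earlier bits of $A$. Given all of $y$, it is a function of earlier bits of $B$. We cancel $(z,S_2)$ because it has color 2. We cancel $y$ because $z$ has color 2 and inputs $y$ and $B$.

5) If $Z$ has color $j$, then $H(Z\|Z^-\mid\omega)\ge H(K_j\mid\omega)$. By (1), this is $n$ up to a negligible term. ∎

### C. Common refinements

In a linear code, if either of two subspaces of a key suffices for a computation with independent side information, then so does their intersection. The next lemma supplies a substitute for the intersection. It applies to arbitrary codes and respects time.

**Lemma IV.3.** *Suppose that $Z\xrightarrow{u}A$ and $Z\xrightarrow{u}B$. After enlarging the probability space and $\omega$, preserving (1), there is a process $C$ with*
$$Z\xrightarrow{u}C,\qquad C\prec A,\qquad C\prec B.$$
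*The color of $C$ is the last color of $u$, or 1 if $u$ is empty. All colors and dependence relations established earlier remain valid.*

*Proof:* The last sentence holds because further conditioning does not increase the entropies involved. For the empty route, take $C=Z$.

We first treat a single step $(j|T)$. Let $Z$ be any process with $Z\prec_TA$ and $Z\prec_TB$, where $A,B$ have color $j$. The quantity
$$\eta=I(T;A,B\mid\omega)+H(Z\|A\mid T,\omega)+H(Z\|B\mid T,\omega)$$
is negligible. Choose integers $m\to\infty$ along the sequence of codes, slowly enough that $m\eta$ is negligible.

Put $(Z^{[0]},T^{[0]})=(Z,T)$. Given $(A,B,\omega)$, draw $m$ further pairs $(Z^{[k]},T^{[k]})$ from the conditional law of $(Z,T)$. Draw them conditionally independently of each other and of all existing variables. Define
$$C=(Z^{[1]},\dots,Z^{[m]}),\qquad \omega'=(\omega,T^{[1]},\dots,T^{[m]}).$$

By conditional independence,
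$$I(T^{[1]},\dots,T^{[m]};\text{existing variables}\mid\omega)\le m\,I(T;A,B\mid\omega)\le m\eta.$$
So $\omega'$ satisfies (1).

By Lemma IV.1(2,3), both $H(C\|A\mid\omega')$ and $H(C\|B\mid\omega')$ are at most $m\eta$. Hence $C\prec A$ and $C\prec B$. In particular, $C$ has color $j$.

It remains to show that $Z\prec_TC$. Expand $H(Z,C\mid T,\omega')$ by the chain rule, first over time and then over the $m+1$ copies. Bound each term from below by conditioning also on the current symbols of all other copies. The $m+1$ pairs are exchangeable given $\omega$, so
$$(m+1)\,H(Z\|C\mid T,\omega')\le H(Z,C\mid T,\omega')\le H(A\mid\omega)+(m+1)\eta.$$
Since $A$ has color $j$, the term $H(A\mid\omega)$ is at most $n$ plus a negligible quantity. Dividing by $m+1$ proves the claim. We now replace $\omega$ by $\omega'$.

For a general route, let $A^{(l)}$ and $B^{(l)}$ be the processes in the two given chains, and put $C^{(0)}=A^{(0)}=B^{(0)}=Z$. Suppose that $C^{(l-1)}\prec A^{(l-1)}$ and $C^{(l-1)}\prec B^{(l-1)}$. Then $C^{(l-1)}\prec_{T_l}A^{(l)}$ and $C^{(l-1)}\prec_{T_l}B^{(l)}$, and the single-step construction gives $C^{(l)}$. The last of these processes is the required $C$. ∎

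## V. Three keys: proof of Theorem III.1

It suffices to treat $\ell=3$. Each further terminal set can be a single node attached directly to $s$ and given a fresh key.

### A. Word systems

A *word system* $(\Sigma,\mathcal Z,\mathcal D)$ consists of:

- a finite alphabet $\Sigma$, with a second letter $x'$ for each $x\in\Sigma$;
- a finite set $\mathcal Z$ of nonempty words in the letters $x$ and $x'$;
- a finite set $\mathcal D$ of triples $(p,x,q)$, where $x\in\Sigma$ and $p,q$ are words over $\Sigma$.

The intended meaning is that $x'=1-x$, that words of $\mathcal Z$ equal zero, and that $pxq=pq$ for $(p,x,q)\in\mathcal D$. The *null* words form the smallest set satisfying the following rules for all words $u,v$.

- **(N1)** If $z\in\mathcal Z$, then $uzv$ is null.
- **(N2)** If $uxv$ and $ux'v$ are null, then $uv$ is null.
- **(N3)** If $(p,x,q)\in\mathcal D$, then $upxqv$ is null if and only if $upqv$ is null.

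By induction, a word that contains a null word as a factor is null. The system is *inconsistent* if the empty word is null.

A *$\delta$-model* assigns a matrix $X_x\in\mathbb F_2^{d\times d}$ to each $x\in\Sigma$, for some $d\ge1$, and assigns $I+X_x$ to $x'$. Words are evaluated as products. We require rank at most $\delta d$ for every word in $\mathcal Z$ and for every word $px'q$ with $(p,x,q)\in\mathcal D$.

We use two published facts.

- There is a finitely presented solvable group $\Gamma$ with unsolvable word problem [17].
- Solvable groups are amenable. Thus, by [18], for every finite $F\subseteq\Gamma$ and $\delta>0$ there is a finite nonempty $\Phi\subseteq\Gamma$ such that $\gamma F\subseteq\Phi$ for all but at most $\delta|\Phi|$ elements $\gamma\in\Phi$.

Take the generators of $\Gamma$ to be closed under inversion, and include the words $gg^{-1}$ among the relators. A word then represents 1 exactly when it can be reduced to the empty word by inserting and deleting relators.

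**Lemma V.1.** *Given a word $w$ in the generators of $\Gamma$, one can compute a word system with the following properties. If $w=1$ in $\Gamma$, the system is inconsistent. Otherwise it has a $\delta$-model for every $\delta>0$.*

*Proof:* The alphabet consists of the generators, two letters $\mathsf J,\mathsf U$, and six letters $\mathsf A_c,\mathsf B_c$ for $c\in[3]$. For $r=g_1\cdots g_k$, put $\langle r\rangle=\mathsf Jg_1\mathsf Jg_2\cdots\mathsf Jg_k\mathsf J$.

In each list below, consecutive words differ by the insertion or deletion of one letter. Each consecutive pair, of the form $pxq$ and $pq$, contributes $(p,x,q)$ to $\mathcal D$. For each relator $r$, take
$$\langle r\rangle,\ \dots,\ \mathsf Jr\mathsf J,\ \ \mathsf Jr\mathsf{UJ},\ \dots,\ \mathsf{JUJ},\ \ \mathsf{JJ},\ \ \mathsf J.\tag{2}$$
The first ellipsis deletes the inner letters $\mathsf J$ one at a time, and the second deletes the letters of $r$. For each $c$, take
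$$\mathsf A_c\mathsf{JA}_c,\ \ \mathsf A_c\mathsf A_c,\ \ \mathsf A_c\qquad\text{and}\qquad\mathsf B_c\mathsf{UJB}_c,\ \ \mathsf B_c\mathsf{UB}_c,\ \ \mathsf B_c\mathsf B_c,\ \ \mathsf B_c.\tag{3}$$
The set $\mathcal Z$ consists of the words $\mathsf A_c\langle w\rangle\mathsf A_c$ and $\mathsf B_c\mathsf U\langle w\rangle\mathsf B_c$, together with
$$z_0=\mathsf A_1'\mathsf A_2'\mathsf A_3'\mathsf B_1'\mathsf B_2'\mathsf B_3'.$$

**• The case $w=1$:** By (2) and (N3), exchanging a factor $\langle r\rangle$ with $\mathsf J$ preserves nullity for every relator $r$. The same therefore holds for $\langle w\rangle$ and $\mathsf J$. So the first word of each list in (3) is null, and hence so is each of the six letters $\mathsf A_c,\mathsf B_c$. Rule (N2) now removes the letters of $z_0$ one at a time, and the empty word is null.

**• The case $w\ne1$:** Choose $\Phi$ as above, with $F$ the set of all prefixes of relators. Let $V=\mathbb F_2^\Phi$, with basis $(e_\gamma)$. A generator $g$ acts on $V$ from the right, sending $e_\gamma$ to $e_{\gamma g}$ if $\gamma g\in\Phi$ and to 0 otherwise. Each relator then acts as the identity plus a map of rank at most $\delta|\Phi|$.

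The graph on $\Phi$ with edges $\{\gamma,\gamma w\}$ has no loops and has maximum degree at most 2. Partition it into three independent sets, and let $\pi_1,\pi_2,\pi_3$ be the corresponding coordinate projections. Then $\pi_cw\pi_c=0$ on $V$.

Let the letters act on row vectors $(v,v')\in V\oplus V$ as follows.

| Letter | $g$ | $\mathsf J$ | $\mathsf U$ | $\mathsf A_c$ | $\mathsf B_c$ |
|---|---|---|---|---|---|
| Image | $(vg,v')$ | $(v,v)$ | $(v',v')$ | $(v\pi_c,0)$ | $(0,v'\pi_c)$ |

All words of $\mathcal Z$ act as zero. Within each list in (3), all words act identically. In (2), the words up to $\mathsf Jr\mathsf J$ give $(vr,vr)$ and the remaining words give $(v,v)$. The matrix of $px'q$ is the difference of those of $pxq$ and $pq$, so this is a $\delta$-model. ∎

### B. The network

Fix a word system. The network has hubs $S_1,S_2,S_3$ of colors $1,2,3$, an uncolored hub $E$, and an uncolored hub $L_x$ for each $x\in\Sigma$.

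We use the following *symbols*. The first two are called *blanks*. The symbol $x''$ is a second implementation of $x'$, which is needed against nonlinear codes.

| Symbol | Route |
|---|---|
| $\circ$ | empty |
| $\bullet$ | $(2\mid S_3)(1\mid S_3)$ |
| $x$ | $(2\mid S_3)(1\mid L_x)$ |
| $x'$ | $(3\mid S_2)(1\mid L_x)$ |
| $x''$ | $(2\mid S_3)(3\mid S_1)(1\mid L_x)$ |

Let $\theta=(2|S_3)(1|E)$. For a string $\alpha$ of symbols, let $\rho(\alpha)$ be the concatenation of their routes, with a copy of $\theta$ after each symbol. Put
$$\mathcal R=\mathcal Z\cup\{px'q,\ px''q:(p,x,q)\in\mathcal D\}.$$

Define a nondeterministic automaton with two distinguished states $P$ and $Q$. Both have a loop for every symbol. For each $r\in\mathcal R$, add a path of transitions from $P$ to $Q$ that spells $r$, through new inner states. Give each inner state a loop for each of the two blanks.

The network contains one gate for each state, denoted by the same letter, and one further gate $N$. They are connected as follows.

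- For each transition from $\sigma$ to $\sigma'$ with symbol $\xi$, gate $\sigma$ has the input $\rho(\xi)[\sigma']$.
- Gate $Q$ has $N$ as an additional input.
- Gate $N$ has the inputs $P$ and $\bar\theta[N]$.

This defines an instance $\mathcal I$, computable from the word system. Theorem III.1 follows from Lemma V.1 and the next two lemmas.

### C. The converse

**Lemma V.2.** *If the word system is inconsistent, then $\mathbf R(\mathcal I)<1$.*

*Proof:* A colored cell limits the rate to 1. Suppose that there are codes with rates tending to 1. Call a string $\alpha$ *good* if $P\xrightarrow{\rho(\alpha)}Q$. We establish three rules, where $\alpha,\beta$ are arbitrary strings.

- **(G1)** A string is good if erasing its blanks leaves a word with a factor in $\mathcal R$.
- **(G2)** If $\alpha x\beta$ and $\alpha x'\beta$ are good, then $\alpha\circ\beta$ is good.
- **(G3)** If $\alpha\bullet\beta$ and $\alpha x''\beta$ are good, then $\alpha x\beta$ is good.

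Each use of (G2) or (G3) enlarges the probability space through Lemma IV.3. The number of uses will depend only on the word system.

**• Proof of (G1):** By Lemma IV.2(4), a transition from $\sigma$ to $\sigma'$ with symbol $\xi$ gives $\sigma\xrightarrow{\rho(\xi)}\sigma'$. The string labels a walk from $P$ to $Q$, and we concatenate along that walk.

**• Proof of (G2):** Put $u=\rho(\alpha)$ and $v=\theta\rho(\beta)$. The hypotheses give
$$P\xrightarrow{u}A\prec_{S_3}A'\prec_{L_x}A''\xrightarrow{v}Q,$$
$$P\xrightarrow{u}B\prec_{S_2}B'\prec_{L_x}B''\xrightarrow{v}Q.$$
Here $A'$ has color 2, $B'$ has color 3, and $A'',B''$ have color 1. Let $C$, of color 1, be the common refinement of $A$ and $B$ from Lemma IV.3. Mixing gives
$$C\prec(A',B')\prec_{L_x}(A'',B'').$$
Both ends have color 1, so we may cancel $L_x$. Thus
$$P\xrightarrow{u}C\prec(A'',B'')\xrightarrow{v}Q,$$
and $uv=\rho(\alpha\circ\beta)$.

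**• Proof of (G3):** Now put $u=\rho(\alpha)(2|S_3)$, with $v$ as before. The hypotheses give
$$P\xrightarrow{u}A\prec_{S_3}A'\xrightarrow{v}Q,$$
$$P\xrightarrow{u}B\prec_{S_1}B'\prec_{L_x}B''\xrightarrow{v}Q.$$
Here $A',B''$ have color 1 and $B'$ has color 3. Let $C$, of color 2, be the common refinement of $A$ and $B$. Mixing gives $C\prec(A',B')$. Hence
$$P\xrightarrow{u}C\prec_{L_x}(A',B'')\xrightarrow{v}Q,$$
and $u(1|L_x)v=\rho(\alpha x\beta)$.

**• From null words to good strings:** A *$k$-padding* of a word $y$ is obtained by inserting blanks into the $|y|+1$ gaps of $y$, including the two ends, so that each gap contains $k$ consecutive symbols $\circ$.

We claim that for every null word $y$ there is a $k$ such that each $k$-padding of $y$ has a finite derivation from (G1)–(G3). We use induction on the derivation of $y$.

For (N1), apply (G1).

For (N2), let $k$ work for both premises, and consider a $(2k+1)$-padding of $uv$. In the gap between $u$ and $v$, replace the middle symbol of the run by $x$ or by $x'$. This gives $k$-paddings of the two premises, and (G2) applies.

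The passage from $upxqv$ to $upqv$ in (N3) is the same, except that the string with $x'$ is supplied by (G1).

For the passage from $upqv$ to $upxqv$, let $k$ work for $upqv$, and consider a $k$-padding of $upxqv$. Replacing the displayed $x$ by $\bullet$ gives a $k$-padding of $upqv$. Replacing it by $x''$ gives a string covered by (G1). So (G3) applies, and the claim is proved.

**• The deadlock:** The empty word is null, so $\circ^k$ is good for some $k$. That is, $P\xrightarrow{\theta^k}Q$. The inputs of the gates $N$ and $Q$ now give
$$N\xrightarrow{\bar\theta^{\,k}}N\prec P\xrightarrow{\theta^k}Q\prec N^-.$$
Applying reversal $k$ times, from the middle outward, yields $N\prec N^-$. This contradicts Lemma IV.2(5). ∎

### D. Achievability

**Lemma V.3.** *If the word system has a $\delta$-model for every $\delta>0$, then $\mathbf R(\mathcal I)=1$.*

*Proof:* Fix a $\delta$-model of dimension $d$ and an integer $h\ge2$. Assign the matrix $I$ to both blanks and $I+X_x$ to $x''$. Write $X_\xi$ for the matrix of a symbol $\xi$. Every word in $\mathcal R$ has rank at most $\delta d$.

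**• Keys and hubs:** The source draws independent uniform column vectors $a_k,b_k\in\mathbb F_2^d$ for $k\in\mathbb Z_h$. The keys are
$$K_1=(a_k)_k,\qquad K_2=(b_k)_k,\qquad K_3=(a_k+b_k)_k.$$
They are uniform and pairwise independent. At the start, hub $S_i$ sends $K_i$, hub $L_x$ sends $(b_k+X_xa_k)_k$, and hub $E$ sends $(b_k+a_{k-1})_k$.

Every cell of color $i$ will carry $K_i$, and the uncolored cell of each gate will carry $K_3$. Each node $c^{\rm out}$ forwards what it receives. For a row vector $\varphi$, *bit $(\varphi,k)$* of a cell is the product of $\varphi$ with the $k$-th block of its key. A cell never sends a bit that is a linear combination of those it has already sent. It thus sends at most $dh$ bits.

**• What each cell needs:** Consider a cell in a chain that must send bit $(\varphi,k)$. Besides the content of its hub, it needs the following bit of the next cell.

| Color of cell | Hub | Bit needed |
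|---|---|---|
| any | $S_i$ | $(\varphi,k)$ |
| 2 | $L_x$ | $(\varphi X_x,k)$ |
| 3 | $L_x$ | $(\varphi(I+X_x),k)$ |
| 2 | $E$ | $(\varphi,k-1)$ |
| 1 | $E$ | $(\varphi,k+1)$ |

Consequently, $\rho(\xi)[\sigma']$ can send bit $(\varphi,k)$ once $\sigma'$ has supplied bit $(\varphi X_\xi,k-1)$. Likewise, $\bar\theta[N]$ can send bit $(\varphi,k)$ once $N$ has supplied bit $(\varphi,k+1)$. A gate can send a bit once all its inputs have supplied that bit.

**• The seed:** Assign a space of row vectors to each state. Let $V_P=\mathbb F_2^d$. For an inner state $\sigma$, let $V_\sigma$ be the row space of the matrix of the word read along its path from $P$. Let $V_Q$ be the sum of the row spaces of the words in $\mathcal R$. Then $\dim V_Q\le|\mathcal R|\delta d$, and
$$V_\sigma X_\xi\subseteq V_{\sigma'}\tag{4}$$
for every transition from a state $\sigma\ne Q$ to $\sigma'$ with symbol $\xi$.

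The *seed* consists of $a_0$ and the bits $\varphi a_k$ for all $k$ and all $\varphi$ in a basis of $V_Q$. Every node is reachable from $s$, so the source can first send the seed to all nodes along a spanning arborescence. This adds at most $d+|\mathcal R|\delta dh$ bits to any edge.

**• The schedule:**

1. For $k=0,\dots,h-1$, each state $\sigma$ sends the bits $(\varphi,k)$ with $\varphi\in V_\sigma$. If $k=0$ or $\sigma=Q$, it takes them from the seed. Otherwise, (4) shows that the bits it needs were supplied in the previous round.
2. Gate $N$ sends block 0 from the seed, and then blocks $h-1,h-2,\dots,1$. This is possible because $P$ has sent its entire key.
3. For $k=0,\dots,h-1$, every state sends the rest of block $k$. For $k=0$ it uses the seed. For $k\geq1$ it needs only block $k-1$ of the states and, in the case of $Q$, block $k$ of $N$.
4. Every cycle passes through a state or through $N$. The remaining cells can therefore complete their keys in topological order.

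Every terminal now has its key. The rate is at least $(1+1/h+|\mathcal R|\delta)^{-1}$, which tends to 1 as $h\to\infty$ and $\delta\to0$. ∎

## VI. Two keys: proof of Theorem III.2

We reduce from satisfiability. Consider a CNF formula with $m$ variables and at least one clause. We may assume that no clause contains both a variable and its negation.

**• The network:** Take a hub $S_2$ of color 2, an uncolored hub $S$, and uncolored hubs $L_{i,v}$ for $i\in[m]$ and $v\in\{0,1\}$. Put $u_{i,v}=(2|S)(1|L_{i,v})$. Define the following cells of color 1.

- For $i\in[m]$, the cell $A_{i-1}$ has inputs $u_{i,0}[A_i]$ and $u_{i,1}[A_i]$. It is an ordinary cell, not a gate.
- For each clause $\kappa$, the cell $B_{\kappa,0}$ has the single input $A_0$.
- For $i\in[m]$, $B_{\kappa,i}$ is the gate of the cells $\bar u_{i,v}[B_{\kappa,i-1}]$, over the values $v$ of variable $i$ that make no literal of $\kappa$ true.
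- Finally, $A_m$ is the gate of all the cells $B_{\kappa,m}$.

The network has polynomial size and two terminal sets.

**• Unsatisfiable formulas:** Suppose that there are codes with rates tending to 1. For $p\in\{0,1\}^i$, let $\mathcal C(p)$ be the set of clauses in which the partial assignment $p$ makes no literal true. This set is nonempty. We show by downward induction on $i$ that
$$A_i\prec(B_{\kappa,i})_{\kappa\in\mathcal C(p)}.\tag{5}$$

For $i=m$, this holds because $A_m$ is a gate. Let $p$ have length $i-1$, and let $v\in\{0,1\}$. By induction and the definition of $B_{\kappa,i}$,
$$u_{i,v}[A_i]\xrightarrow{u_{i,v}}A_i\prec(B_{\kappa,i})_{\kappa\in\mathcal C(pv)}\xrightarrow{\bar u_{i,v}}(B_{\kappa,i-1})_{\kappa\in\mathcal C(p)}.$$
By reversal, both inputs of $A_{i-1}$ are $\prec$ the last tuple. Hence so is $A_{i-1}$, which proves (5).

For $i=0$, (5) gives $A_0\prec(B_{\kappa,0})_\kappa\prec A_0^-$. This contradicts Lemma IV.2(5), so $\mathbf R(\mathcal I)<1$.

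**• Satisfiable formulas:** Let $v^*$ be a satisfying assignment. Use the keys $K_1,K_2$ and the gate operation of Section V-D, with $d=1$ and $h>m$. Hub $S_2$ sends $K_2$. The hubs $L_{i,v_i^*}$ send $(b_k+a_{k-1})_k$, and all other hubs send $(b_k+a_k)_k$.

Let $A_{i-1}$ use only its input with $v=v^*_i$. Then bit $k$ of $A_0$ needs bit $k-m$ of $A_m$, and hence of each $B_{\kappa,m}$. On the way from $B_{\kappa,m}$ back to $A_0$, the index needed increases by one at each route $\bar u_{i,v_i^*}$ and is otherwise unchanged. At least one of these $m$ routes is absent, because $v^*$ satisfies $\kappa$.

Thus bit $k$ of $A_0$ needs only bits $k-m,\dots,k-1$ of $A_0$. Given the seed $a_0,\dots,a_{m-1}$, the cell $A_0$ can send its key in order. Every cycle passes through $A_0$, so the other cells can then complete their keys. The rate is at least $h/(h+m)$, and therefore $\mathbf R(\mathcal I)=1$. ∎

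## VII. Concluding remarks

The characterization of unit-rate, non-secure multiple key-cast in [2] has no computable extension to directed networks with cycles, even for three keys. By Theorem III.3, the difficulty arises only when edges that are forced to carry keys lie on cycles.

Several questions remain open. We do not know whether the two-key problem is decidable; rules (G2) and (G3) rely on the third key. Our terminal sets grow with the input, so the results do not cover a bounded number of terminals. The theorems concern the exact threshold 1 and do not rule out approximating the capacity. Finally, the infimum of the capacity under the path condition lies between 2/3 and 4/5, and we have not determined it.

## Appendix

### A. Proof of Lemma IV.1

1) Put $h_\tau=H(A^\tau\mid Z^\tau,B^\tau)$. Then
$$\begin{aligned}
H(Z_\tau\mid Z^{\tau-1},B^\tau)+h_\tau&=H(Z_\tau,A^\tau\mid Z^{\tau-1},B^\tau)\\
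&\le h_{\tau-1}+H(A_\tau\mid A^{\tau-1},B^\tau)+H(Z_\tau\mid Z^{\tau-1},A^\tau).
\end{aligned}$$
Sum over $\tau$, using $h_0=0$ and $h_\tau\ge0$.

2) This follows term by term from subadditivity, since conditioning does not increase entropy.

3) The difference $H(Z\|A)-H(Z\|A\mid Y)$ equals $\sum_\tau I(Z_\tau;Y\mid Z^{\tau-1},A^\tau)$. It is nonnegative and is at most
$$\sum_\tau I(Z_\tau,A_\tau;Y\mid Z^{\tau-1},A^{\tau-1})=I(Y;Z,A).$$

4) Put $F=(Z^{\tau-1},A^\tau,B^\tau)$ and $i_\tau=I(U;V\mid Z^\tau,A^\tau,B^\tau)$. Conditioning on a function of $U$, or on a function of $V$, does not increase the conditional mutual information between $U$ and $V$. Hence $I(U;V\mid F)\le i_{\tau-1}$. By the chain rule,
$$\begin{aligned}
i_{\tau-1}-i_\tau&\ge I(Z_\tau;U\mid F)-I(Z_\tau;U\mid F,V)\\
&\ge H(Z_\tau\mid F)-H(Z_\tau\mid Z^{\tau-1},B^\tau,U)-H(Z_\tau\mid Z^{\tau-1},A^\tau,V).
\end{aligned}$$
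Sum over $\tau$, using $i_0=I(U;V)$ and $i_\tau\ge0$. ∎

### B. Proof of Theorem III.3

Delete all nonterminal nodes that are unreachable from $s$. Call the edges of $\bigcup_jC_j$ *key edges*. We use three observations.

- The tail of $e_d$ is $s$ or has two edge-disjoint paths from $s$. Otherwise, an edge separating the tail would separate $d$ and precede $e_d$.
- No key edge follows $e_d$ on a simple path from $s$ to $d$, since $e_d$ separates every later node of that path from $s$.
- Under the path condition, the sets $C_j$ are disjoint.

We also use the linear broadcast theorem [6]. In an acyclic network whose source holds $k$ symbols of a sufficiently large finite field, there is a linear code in which every node receives a space of dimension equal to the minimum of $k$ and its max-flow. As in [5], we apply this to the time-unrolled network, over a field of characteristic 2. Edge-disjoint paths carry $h$ symbols each in $h+O(1)$ time units, where the constant depends on $G$.

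**• Part 1:** This is the argument of [2]. The content $X_e$ of an edge $e\in C_j$ determines $K_j$, so $H(X_e\mid K_j)\le(1-R)n$. If $C_j$ separates a terminal of $D_i$ from $s$, where $i\neq j$, then
$$Rn=H(K_i\mid K_j)\le|C_j|(1-R)n.$$
This bounds $R$ away from 1.

**• Part 2:** Let $a,b$ be independent uniform vectors of $h$ symbols. Put $K_j=a+\alpha_jb$, with distinct scalars $\alpha_j$.

Using each edge $h/2+O(1)$ times, multicast $b$ to all nodes that have two edge-disjoint paths from $s$. Then send $a$ down a spanning arborescence, replacing the current combination by $K_j$ on each edge of $C_j$. The tail of such an edge knows $b$, so it can make this replacement.

A terminal $d\in D_j$ for which $e_d$ exists receives $K_j$, since no key edge follows $e_d$. Every other terminal knows $b$ and a combination $a+\alpha b$, and can compute its key. The rate tends to 2/3.

**• Part 3:** Form $G'$ by adding a node $k_j$ and an edge $(s,k_j)$ for each $j$, and moving the tail of every edge in $C_j$ to $k_j$. Also add, for each pair $i\ne j$, a sink fed by $k_i$ and $k_j$.

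Apply the linear broadcast theorem to $G'$ with $2h$ source symbols, allowing $(s,k_j)$ to be used only in the first $h$ time units. Let $K_j$ be the content of that edge. The added sinks ensure that the keys are uniform and pairwise independent.

A terminal $d\in D_j$ for which $e_d$ exists is separated from $s$ in $G'$ by $(s,k_j)$. It receives a space of dimension $h$, and so recovers $K_j$.

Now let $v\ne s$ be any other terminal of $D_j$, or the tail of an edge in $C_j$. Then $v$ has two edge-disjoint paths from $s$ in $G$. A path to $v$ in $G$ either has no key edge and is a path in $G'$, or its suffix from the last key edge extends to a path in $G'$. In particular, $v$ is reachable in $G'$, and no unmoved edge of $G$ separates it there.

If $v$ has two edge-disjoint paths from $s$ in $G'$, it recovers all source symbols. Otherwise some edge $(s,k_i)$ separates it, and it recovers $K_i$. In that case every path to $v$ in $G$ meets $C_i$, so the path condition forces $i=j$.

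No key edge lies on a cycle. We can therefore run this code in $G$ one strongly connected component at a time, in topological order. The tail of an edge in $C_j$ knows $K_j$ before that edge is needed, and plays the role of $k_j$. The rate tends to 1.

**• Part 4:** Take two uncolored hubs $S,T$ and the following four cells.

| Cell | $A$ | $B$ | $A'$ | $B'$ |
|---|---|---|---|---|
| Color | 1 | 2 | 1 | 2 |
| Inputs | $B,\ S$ | $A',\ T$ | $B',\ T$ | $A,\ S$ |

The tail of each of these cells has two edge-disjoint paths from $s$, one through each hub. Hence $C_1=\{A,A'\}$ and $C_2=\{B,B'\}$. Each terminal is reachable through its own cell directly from a hub, so the path condition holds.

The pair $(A,S)$ determines $B'$, and hence both keys. Thus $H(A\mid S)\ge(2R-1)n$. Likewise, $(B',T)$ determines both keys. Since $B$ and $B'$ each determine $K_2$, we have $H(B,B')\le(2-R)n$. Therefore
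$$I(T;B,B')\le n+(2-R)n-2Rn=3(1-R)n.$$

The quantities $H(A\|B\mid S)$, $H(B\|B'\mid T)$ and $H(B'\|A^-\mid S)$ are all zero. By Lemma IV.1(1,3),
$$H(A\mid S)=H(A\|A^-\mid S)\le H(B\|B')\le I(T;B,B').$$
So $2R-1\le3(1-R)$, which gives $R\le4/5$. ∎
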